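\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm, algpseudocode}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wone}{w^{\mathbf{1}}}

\title{An Elementary Proof of the Stationarity Guarantee for \\ Robust Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust factored Markov decision processes (MDPs) can be solved approximately through a bilinear program with exponentially many constraints. The main convergence theorem of Liu, Wiesemann and Yue states that their column-and-constraint generation scheme, run with tolerance $\epsilon$, yields a feasible point within distance $O(\epsilon^\tau)$ of a stationary point. Their proof combines a compactness argument with an error bound from real algebraic geometry. We give a short proof that constructs the stationary point directly, by projecting the basis function weights onto an affine subspace and moving a little probability mass. The proof needs no irreducibility assumption, and it gives $\tau = 1/(K+1)$ for $K$ basis functions, whatever the number of states and actions. A small refinement yields the optimal exponent $1/(K-1)$. The bound holds for all tolerances under any fixed implementation, and uniformly over all implementations for bounded tolerances. An example shows that it cannot be uniform in both respects at once.

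\textbf{Keywords:} Robust factored Markov decision processes; constraint generation; error bounds.
\end{abstract}

\section{Introduction}

Since the work of \citet{SS85}, large Markov decision processes (MDPs) have often been approached by restricting the value function to the span of a few basis functions. This produces a linear program (LP) with few variables and one constraint per state-action pair \citep{dFVR03}. In a factored MDP, these constraints have enough structure to be handled without enumeration \citep{GKPV03}. In a robust MDP, an adversary picks the transition probabilities from an ambiguity set \citep{I05, NEG05}, and the LP turns into a non-convex bilinear program.

\citet{LWY24} solve both programs by generating violated constraints with a mixed-integer solver.\footnote{All statement numbers and comments refer to their preprint of April 2024. A later version appeared in \emph{Operations Research} as ``An MILP-Based Solution Scheme for Factored Markov Decision Processes'' (doi:10.1287/opre.2024.0934). We have not compared our argument with the full text of that version.} Their most general guarantee, which we regard as their main theorem, is their Theorem~6. It states that the scheme terminates, that its output can be completed to a feasible point, and that this point is close to a stationary point when the tolerance is small. Their Theorem~4 is the counterpart for known transition probabilities.

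The difficulty lies in the distance estimate. \citet{LWY24} treat the Karush--Kuhn--Tucker (KKT) conditions as a polynomial system in four groups of primal and dual variables. They argue that each group is bounded, which is where they assume irreducibility. They then apply the error bound of \citet{LMP15}, which rests on an effective \L{}ojasiewicz inequality. The resulting exponent is exponentially small in the number of variables of the KKT system.

In this paper, we use the fact that the ambiguity sets are polytopes. At each vertex, the slack of a constraint is an affine function of the weights. By the pigeonhole principle, a small change of the weights makes each of these finitely many slacks either zero or much larger than the change itself. The constraints with positive multipliers are unharmed by this rounding, so the multipliers can be kept. Every other constraint can be repaired by moving a little probability mass between vertices.

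Our contributions are the following.
\begin{enumerate}
    \item[\emph{(i)}] We prove the guarantee without any error bound from the literature. For small tolerances, the proof uses only linear algebra. For large tolerances, it also uses the optimality conditions of a convex problem with linear constraints.
    \item[\emph{(ii)}] We remove the assumptions of irreducibility and of linearly independent basis functions, and we obtain an exponent that depends only on the number of basis functions.
    \item[\emph{(iii)}] We determine the best possible exponent. We also show that the original bound fails if one constant has to serve all choices of the solver and all arbitrarily large tolerances, and we prove a corrected bound for that case.
\end{enumerate}

Several of our devices come from earlier work. The arguments for termination and feasibility are those of \citet{LWY24}, and shifting a value function by a constant also appears in \citet{dFVR03}. Projection onto nearly active constraints is familiar from the finite termination of interior point methods \citep{MY93}, and \citet{VY96} group constraints according to gaps between magnitudes. For large tolerances, we combine the penalization idea of \citet{E74} with a finiteness argument of the kind used to prove the bound of \citet{H52}. Our example adapts the usual chain constructions for \L{}ojasiewicz exponents \citep{K99}. What we add is the combination of rounding and mass transfer that preserves stationarity.

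Other general error bounds do not appear to shorten the original proof. \citet{BMN22} improve the effective \L{}ojasiewicz inequality, again by real algebraic geometry. The bounds of \citet{D22} concern piecewise affine systems, whereas our constraints are bilinear in the variables whose distance is measured. For recent work on exact formulations of robust MDPs, see \citet{ZY26} and \citet{GC26}. We know of no earlier proof of the guarantee other than the original one.

Section~\ref{sec:model} recalls the model and the scheme and states the theorem. Section~\ref{sec:tight} shows that the theorem is essentially tight. The proofs are collected in the e-companion at the end of the paper.

\textbf{Notation.} We write $[n] = \{1, \ldots, n\}$. The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, $\Delta(\mathcal{S})$ is the probability simplex over a finite set $\mathcal{S}$, $\mathrm{e}_j$ is the $j$-th unit vector, and $\mathbf{1}[\cdot]$ is the indicator function.

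\section{Robust Factored Markov Decision Processes}\label{sec:model}

Consider finite state and action spaces $\mathcal{S}$ and $\mathcal{A}$, an initial distribution $q \in \Delta(\mathcal{S})$ and a discount factor $\gamma \in (0,1)$. Each pair $i = (s,a)$ in $\mathcal{I} = \mathcal{S} \times \mathcal{A}$ has a reward $r_i \in \mathbb{R}$ and a non-empty polytope $\mathcal{P}_i \subseteq \Delta(\mathcal{S})$ of transition probabilities. This covers the model in Section~3 of \citet{LWY24}, where $\mathcal{P}_i$ is defined by polyhedral constraints on the marginals. The factored structure makes the iterations computable, but it plays no role in the guarantee, and we suppress it.

Section~\ref{sec:stationary} describes the bilinear program, and Section~\ref{sec:scheme} presents the scheme and its guarantee.

\subsection{The Bilinear Program and its Stationary Points}\label{sec:stationary}

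Let $\nu(s) \in \mathbb{R}^K$ collect the values of the $K$ basis functions at state $s$. As in the original theorem, we assume that some $\wone \in \mathbb{R}^K$ satisfies $\nu(s)^\top \wone = 1$ for all $s \in \mathcal{S}$. For $i = (s,a)$ and $z \in \mathcal{P}_i$, define
\begin{equation*}
    c = \sum_{s' \in \mathcal{S}} q(s') \, \nu(s'), \qquad
    d_i(z) = \nu(s) - \gamma \sum_{s' \in \mathcal{S}} z(s') \, \nu(s'), \qquad
    g_i(w, z) = d_i(z)^\top w - r_i.
\end{equation*}
The \emph{slack} $g_i(w,z)$ is affine in each of its two arguments, and
\begin{equation}\label{eq:shift}
    c^\top \wone = 1, \qquad d_i(z)^\top \wone = 1 - \gamma.
\end{equation}
In this notation, problem~(5) of \citet{LWY24} reads
\begin{equation}\label{opt:main}
    \begin{array}{l@{\quad}l}
        \displaystyle \mathop{\text{minimize}}_{w, \, p} & c^\top w \\
        \text{subject to} & g_i(w, p_i) \geq 0, \;\; p_i \in \mathcal{P}_i \qquad \forall i \in \mathcal{I}.
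    \end{array}
\end{equation}
The \emph{master problem} for $\mathcal{C} \subseteq \mathcal{I}$ keeps only the constraints and the variables $p_i$ with $i \in \mathcal{C}$.

\begin{defi}[Stationary Point]\label{def:stationary}
    A feasible point $(w,p)$ of the master problem for $\mathcal{C}$ is \emph{stationary} if there are multipliers $\Lambda_i \geq 0$, $i \in \mathcal{C}$, such that
    \begin{subequations}\label{eq:kkt}
    \begin{align}
        & c = \sum_{i} \Lambda_i \, d_i(p_i), \label{eq:kkt:a} \\
        & g_i(w, p_i) = \max_{z \in \mathcal{P}_i} g_i(w, z) = 0 \qquad \text{whenever } \Lambda_i > 0. \label{eq:kkt:b}
    \end{align}
    \end{subequations}
    We write $\mathcal{X}$ for the set of stationary points of problem~\eqref{opt:main}, that is, for $\mathcal{C} = \mathcal{I}$.
\end{defi}

These are the KKT conditions used by \citet{LWY24}. Their system also carries multipliers for the inequalities that describe $\mathcal{P}_i$. By LP duality, such multipliers exist precisely when $p_i$ maximizes $\Lambda_i \, g_i(w, \cdot)$ over $\mathcal{P}_i$. Together with $\Lambda_i \, g_i(w, p_i) = 0$, this is condition~\eqref{eq:kkt:b}.

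\subsection{Column-and-Constraint Generation Scheme}\label{sec:scheme}

The \emph{violation} of the pair $i$ at $w$ is $V_i(w) = -\max_{z \in \mathcal{P}_i} g_i(w,z)$. Algorithm~\ref{alg} restates Algorithm~2 of \citet{LWY24}.

\begin{algorithm}[htb]
\caption{Column-and-Constraint Generation for Problem~\eqref{opt:main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A tolerance $\epsilon \geq 0$ and a set $\mathcal{C} \subseteq \mathcal{I}$ whose master problem is bounded below.
\Loop
\State \textbf{Master Problem:} Find a stationary point $(w,p)$ of the master problem for $\mathcal{C}$.
\State \textbf{Subproblem:} Find a pair $i \in \mathcal{I}$ that maximizes $V_i(w)$.
\State If $V_i(w) \leq \epsilon$, return $(w^\epsilon, p^\epsilon) = (w,p)$. Otherwise, add $i$ to $\mathcal{C}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

With $\mathcal{C}$ denoting the final set, the output is completed to the point $(\hat{w}, \hat{p})$ given by
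\begin{equation*}
    \hat{w} = w^\epsilon + \frac{\epsilon}{1-\gamma} \, \wone, \qquad
    \hat{p}_i = p^\epsilon_i \;\; \text{for } i \in \mathcal{C}, \qquad
    \hat{p}_i \in \mathop{\arg\max}_{z \in \mathcal{P}_i} g_i(w^\epsilon, z) \;\; \text{for } i \notin \mathcal{C}.
\end{equation*}
We call $\sigma = \max \{ 0, \, \max_i V_i(w^\epsilon) \} \in [0, \epsilon]$ the \emph{terminal violation}. The algorithm leaves the choice of stationary points and maximizers to the solvers, so we specify over which runs each constant is uniform.

\begin{thm}[Stationarity Guarantee]\label{thm:main}
    Algorithm~\ref{alg} stops after at most $|\mathcal{I}| + 1$ iterations, and $(\hat{w}, \hat{p})$ is feasible in~\eqref{opt:main}. Let $\tau = 1/(K+1)$. There is $\kappa_0 > 0$, depending only on the problem data, such that every run satisfies
    \begin{equation}\label{eq:global}
        \dist \big( (\hat{w}, \hat{p}), \mathcal{X} \big) \;\leq\; \kappa_0 \, (\sigma^\tau + \sigma) + \frac{\epsilon}{1-\gamma} \, \| \wone \|.
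    \end{equation}
    In particular, there is $\kappa > 0$, independent of $\epsilon$, such that
    \begin{equation}\label{eq:original}
        \dist \big( (\hat{w}, \hat{p}), \mathcal{X} \big) \;\leq\; \kappa \, \epsilon^\tau + \frac{\epsilon}{1-\gamma} \, \| \wone \|
    \end{equation}
    holds throughout any one of the following families of runs:
    \begin{enumerate}
        \item[(a)] all $\epsilon \geq 0$, with a fixed initial set and fixed deterministic solvers that do not depend on $\epsilon$;
        \item[(b)] all $\epsilon \geq 0$, with arbitrary initial sets and solvers, as long as $w^\epsilon$ lies in a given bounded set;
        \item[(c)] all $\epsilon$ in a given bounded interval, with arbitrary initial sets and solvers.
    \end{enumerate}
\end{thm}

Inequality~\eqref{eq:original} is the bound in Theorem~6 of \citet{LWY24}. Their proof asserts that irreducibility confines the stationary points of the master problems to a bounded set, and it then works in case~\emph{(b)}. Section~\ref{sec:tight} shows that this assertion can fail, and that~\eqref{eq:original} can fail with it when neither the solvers nor the tolerances are restricted. Inequality~\eqref{eq:global} remains valid even then.

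\begin{rem}[Fixed Implementations]
    Case~(a) alone has an even shorter proof. Every run is an initial segment of the run for $\epsilon = 0$, so only finitely many points $(w^\epsilon, \hat{p})$ occur. Those with $\sigma = 0$ are stationary, and the others occur only for $\epsilon$ bounded away from zero. The constant obtained in this way depends on the solvers. The substance of Theorem~\ref{thm:main} is that $\kappa_0$ does not.
\end{rem}

When the transition probabilities are known, we recover Theorem~4 of \citet{LWY24} with explicit constants and without Hoffman's error bound.

\begin{coro}[Nominal Problems]\label{cor:nominal}
    If every $\mathcal{P}_i$ is a singleton, then the optimal value $F^\star$ of~\eqref{opt:main} satisfies
    \begin{equation*}
        F^\star - \frac{\epsilon}{1-\gamma} \;\leq\; c^\top w^\epsilon \;\leq\; F^\star \;\leq\; c^\top \hat{w} \;\leq\; F^\star + \frac{\epsilon}{1-\gamma}.
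    \end{equation*}
\end{coro}

\section{Tightness of the Guarantee}\label{sec:tight}

This section is not needed for Theorem~\ref{thm:main}. It uses one family of instances to examine both the power $\sigma^\tau$ and the linear term $\sigma$ in~\eqref{eq:global}.

\begin{ex}[Chain Instances]\label{ex:chain}
    For $m \geq 1$, let $\mathcal{S} = \{-m, \ldots, m\}$ and $\mathcal{A} = \{0, \ldots, m\}$, and let $q$ be uniform. Take the $K = m+1$ linearly independent basis functions $\nu_0 = 1$ and $\nu_j(s) = \mathbf{1}[s = j] - \mathbf{1}[s = -j]$, $j \in [m]$. For $u \in [-1,1]^m$, define the distribution
    \begin{equation*}
        z^u(s) = \frac{1}{2m+1} \Big( 1 - \frac{1}{2} \sum_{j \in [m]} u_j \, \nu_j(s) \Big).
    \end{equation*}
    In the states $s \neq 0$, every action has reward $-1$ and the uniform transition distribution $z^0$. In state $0$, all rewards vanish, and the ambiguity set consists of the distributions $z^u$ with
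    \begin{equation*}
        u = 0 \;\; \text{for action } 0, \qquad
        u = \mathrm{e}_{j+1} - t_j \mathrm{e}_j, \; t_j \in [0,1], \;\; \text{for action } j \in [m-1], \qquad
        u = -\mathrm{e}_m \;\; \text{for action } m.
    \end{equation*}
    This is a robust factored MDP with a single sub-state. All transition probabilities are positive, so it is irreducible under every kernel and every policy.
\end{ex}

\begin{prop}[Tightness]\label{prop:tight}
    ~
    \begin{enumerate}
        \item[(i)] For $K \geq 2$, Theorem~\ref{thm:main} also holds with $\tau = 1/(K-1)$.
        \item[(ii)] In Example~\ref{ex:chain} with $K \geq 3$, inequality~\eqref{eq:original} cannot hold for all runs with $\epsilon \leq 1$ if $\tau > 1/(K-1)$.
        \item[(iii)] In Example~\ref{ex:chain} with $K = 2$, there is a master problem that is bounded below but has an unbounded set of stationary points. No $\kappa > 0$ and $\tau \in (0,1)$ make~\eqref{eq:original} hold for all runs and all $\epsilon \geq 0$.
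    \end{enumerate}
\end{prop}

{\small
\begin{thebibliography}{99}

\bibitem[Basu and Mohammad-Nezhad(2022)]{BMN22}
S.~Basu and A.~Mohammad-Nezhad. Improved effective \L{}ojasiewicz inequality and applications. arXiv:2211.10034, 2022.

\bibitem[de~Farias and Van~Roy(2003)]{dFVR03}
D.~P. de~Farias and B.~Van~Roy. The linear programming approach to approximate dynamic programming. \emph{Operations Research}, 51(6):850--865, 2003.

\bibitem[Dolgopolik(2022)]{D22}
M.~V. Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606, 2022.

\bibitem[Ekeland(1974)]{E74}
I.~Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47(2):324--353, 1974.

\bibitem[Grand-Cl\'ement(2026)]{GC26}
J.~Grand-Cl\'ement. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

\bibitem[Guestrin et~al.(2003)]{GKPV03}
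C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{Journal of Artificial Intelligence Research}, 19:399--468, 2003.

\bibitem[Hoffman(1952)]{H52}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem[Iyengar(2005)]{I05}
G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem[Koll\'ar(1999)]{K99}
J.~Koll\'ar. An effective \L{}ojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.

\bibitem[Li et~al.(2015)]{LMP15}
G.~Li, B.~S. Mordukhovich, and T.~S. Pham. New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors. \emph{Mathematical Programming}, 153(2):333--362, 2015.

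\bibitem[Liu et~al.(2024)]{LWY24}
H.~Liu, W.~Wiesemann, and M.-C. Yue. An MILP-based solution scheme for factored and robust factored Markov decision processes. arXiv:2404.02006, April 2024.

\bibitem[Mehrotra and Ye(1993)]{MY93}
S.~Mehrotra and Y.~Ye. Finding an interior point in the optimal face of linear programs. \emph{Mathematical Programming}, 62:497--515, 1993.

\bibitem[Nilim and El~Ghaoui(2005)]{NEG05}
A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.

\bibitem[Rockafellar(1970)]{R70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schweitzer and Seidmann(1985)]{SS85}
P.~J. Schweitzer and A.~Seidmann. Generalized polynomial approximations in Markovian decision processes. \emph{Journal of Mathematical Analysis and Applications}, 110(2):568--582, 1985.

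\bibitem[Vavasis and Ye(1996)]{VY96}
S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Mathematical Programming}, 74:79--120, 1996.

\bibitem[Zhong and Ye(2026)]{ZY26}
H.~Zhong and Y.~Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

\end{thebibliography}}

\newpage

\section*{E-Companion: Proofs}

We begin with the rounding step that underlies Theorem~\ref{thm:main}.

\begin{lem}[Rounding]\label{lem:round}
    For every finite set $\mathcal{H}$ of affine functions on $\mathbb{R}^K$, there is $L \geq 1$ with the following property. For all $w \in \mathbb{R}^K$ and $\delta \in (0,1]$, there are $\rho \in [\delta^{K+1}/L, \; \delta/L]$ and $w^\star \in \mathbb{R}^K$ such that
    \begin{equation}\label{eq:close}
        \| w^\star - w \| \leq L\rho \qquad \text{and} \qquad | h(w^\star) - h(w) | \leq L\rho \quad \forall h \in \mathcal{H},
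    \end{equation}
    and such that $h(w^\star) = 0$ for every $h \in \mathcal{H}$ with $|h(w)| \leq \rho / \delta$.
\end{lem}

\noindent \textbf{Proof of Lemma~\ref{lem:round}.}
Stack the functions of a subset $\mathcal{G} \subseteq \mathcal{H}$ into a map $x \mapsto Ax - b$. If they have no common zero, then $b$ has positive distance from the range of $A$, so $\|Aw - b\|_\infty$ exceeds a positive constant for all $w$. Otherwise, $w - A^+(Aw - b)$ is a common zero, where $A^+$ is the pseudoinverse. There are finitely many subsets, and affine functions are Lipschitz. Hence one constant $L \geq 1$ ensures the following:
\begin{center}
    if $0 < \rho \leq 1/L$ and $|h(w)| \leq \rho$ for all $h \in \mathcal{G}$, then $\mathcal{G}$ has a common zero $w^\star$ satisfying~\eqref{eq:close}.
\end{center}
For $\mathcal{G} = \emptyset$, every point counts as a common zero, and we take $w^\star = w$.

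Let $\mathcal{Z}_j$ be the set of common zeros of $\mathcal{G}_j = \{ h \in \mathcal{H} : |h(w)| \leq \delta^j / L \}$. Then $\mathcal{Z}_0 \subseteq \cdots \subseteq \mathcal{Z}_{K+1}$ are $K+2$ non-empty affine subspaces with dimensions in $\{0, \ldots, K\}$. Thus $\mathcal{Z}_{j-1} = \mathcal{Z}_j$ for some $j \in [K+1]$. Set $\rho = \delta^j / L$ and choose $w^\star \in \mathcal{Z}_j$ satisfying~\eqref{eq:close}. The last claim holds because $w^\star \in \mathcal{Z}_{j-1}$.
\qed

\bigskip

\noindent \textbf{Proof of Theorem~\ref{thm:main}.}
The proof has three steps: \emph{(i)} termination, feasibility and the reduction to a single estimate; \emph{(ii)} that estimate for small $\sigma$; and \emph{(iii)} that estimate for large $\sigma$.

\medskip
\noindent \emph{Step (i).}
A solution of the master problem has $V_i(w) \leq 0$ for all $i \in \mathcal{C}$. Each iteration but the last therefore adds a new pair to $\mathcal{C}$, which bounds the number of iterations.

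From now on, write $(w,p) = (w^\epsilon, \hat{p})$, and extend the multipliers of the last master problem by $\Lambda_i = 0$ for $i \notin \mathcal{C}$. Then $(w, p, \Lambda)$ satisfies~\eqref{eq:kkt}, and
\begin{equation}\label{eq:almost}
    g_i(w, p_i) \geq -\sigma \qquad \forall i \in \mathcal{I}.
\end{equation}
By~\eqref{eq:shift}, we have $g_i(\hat{w}, p_i) = g_i(w, p_i) + \epsilon \geq 0$, so $(\hat{w}, \hat{p})$ is feasible.

It remains to prove that
\begin{equation}\label{eq:goal}
    \dist \big( (w,p), \mathcal{X} \big) \leq \kappa_0 \, (\sigma^\tau + \sigma).
\end{equation}
Indeed, \eqref{eq:global} then follows from the triangle inequality. Moreover, $\sigma$ has an upper bound $\bar{\sigma}$ in each of the three families. In~\emph{(c)} we have $\sigma \leq \epsilon$, in~\emph{(b)} $\sigma$ is a continuous function of $w^\epsilon$, and in~\emph{(a)} every run is an initial segment of the finite run for $\epsilon = 0$. Thus~\eqref{eq:original} holds with $\kappa = \kappa_0 (1 + \bar{\sigma}^{1-\tau})$.

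If $\sigma = 0$, then $(w,p) \in \mathcal{X}$, so assume that $\sigma > 0$. Let $L$ be the constant of Lemma~\ref{lem:round} for
\begin{equation*}
    \mathcal{H} = \{ g_i(\cdot, z) \, : \, i \in \mathcal{I}, \; z \text{ is a vertex of } \mathcal{P}_i \},
\end{equation*}
and set $\delta = (L\sigma)^\tau$ and $D = \sqrt{2 |\mathcal{I}|}$. We will use that any two probability vectors are at most $\sqrt{2}$ apart.

\medskip
\noindent \emph{Step (ii).}
Suppose that $\delta \leq 1/(2L)$. Lemma~\ref{lem:round} provides $w^\star$ and $\rho \in [\sigma, \delta/L]$. Each $h \in \mathcal{H}$ either vanishes at $w^\star$, or it satisfies $|h(w)| > \rho/\delta \geq \sigma$ and changes by at most $L\rho \leq \rho/(2\delta)$. Hence
\begin{equation}\label{eq:signs}
    h(w) \leq 0 \;\Rightarrow\; h(w^\star) \leq 0, \qquad
    h(w) \geq -\sigma \;\Rightarrow\; h(w^\star) \geq 0, \qquad
    h(w^\star) < 0 \;\Rightarrow\; h(w^\star) \leq -\frac{\rho}{2\delta}.
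\end{equation}
Write each $p_i$ as a convex combination of the vertices of $\mathcal{P}_i$, and call its coefficients masses. The slack of $p_i$ is the same combination of the slacks of the vertices.

If $\Lambda_i > 0$, then by~\eqref{eq:kkt:b} all vertices of $\mathcal{P}_i$ have non-positive slack at $w$, and those with positive mass have zero slack. By the first two implications in~\eqref{eq:signs}, both facts remain true at $w^\star$. Thus~\eqref{eq:kkt:b} holds at $w^\star$ with $p^\star_i = p_i$.

If $\Lambda_i = 0$, we only need to make constraint $i$ feasible. We keep $p^\star_i = p_i$ unless $g_i(w^\star, p_i) < 0$. In that case, \eqref{eq:close} and~\eqref{eq:almost} give
\begin{equation*}
    g_i(w^\star, p_i) \geq -\sigma - L\rho \geq -2L\rho.
\end{equation*}
By~\eqref{eq:almost}, some vertex $z$ has $g_i(w,z) \geq -\sigma$, and so $g_i(w^\star, z) \geq 0$ by~\eqref{eq:signs}. Move mass continuously to $z$ from the vertices that have negative slack at $w^\star$. If all of their mass were moved, the slack would be non-negative, so we can stop at a point $p^\star_i \in \mathcal{P}_i$ with $g_i(w^\star, p^\star_i) = 0$. By~\eqref{eq:signs}, each unit of moved mass raises the slack by at least $\rho/(2\delta)$. We have therefore moved at most $4L\delta$ units, and $\| p^\star_i - p_i \| \leq 4\sqrt{2} \, L\delta$.

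The point $(w^\star, p^\star)$ is feasible and satisfies~\eqref{eq:kkt:b} with the old multipliers. It also satisfies~\eqref{eq:kkt:a}, since that condition involves neither $w$ nor any $p_i$ that we changed. Hence $(w^\star, p^\star) \in \mathcal{X}$. Since $\| w^\star - w \| \leq L\rho \leq \delta$, we obtain
\begin{equation*}
    \dist \big( (w,p), \mathcal{X} \big) \leq (1 + 4LD) \, \delta = (1 + 4LD) \, L^\tau \sigma^\tau.
\end{equation*}

\medskip
\noindent \emph{Step (iii).}
Suppose that $\delta > 1/(2L)$. Then $\sigma$ exceeds a positive constant, so it suffices to bound the distance by a constant multiple of $1 + \sigma$. Multiplying~\eqref{eq:kkt:a} by $\wone$ and by $w$ yields
\begin{equation}\label{eq:value}
    \sum_i \Lambda_i = \frac{1}{1-\gamma} \qquad \text{and} \qquad c^\top w = \sum_i \Lambda_i \, r_i.
\end{equation}
Thus $c^\top w \leq R$, where $R = \max_i |r_i| / (1-\gamma)$. The closed set $\mathcal{W} = \{ x \in \mathbb{R}^K : V_i(x) \leq 0 \;\; \forall i \in \mathcal{I} \}$ contains $w' = w + \sigma \wone / (1-\gamma)$. If $x \in \mathcal{W}$ and $s$ minimizes $\nu(s)^\top x$, then any pair $i = (s,a)$ gives $\nu(s)^\top x \geq r_i + \gamma \, \nu(s)^\top x$. Hence $c^\top x \geq \nu(s)^\top x \geq -R$ for all $x \in \mathcal{W}$.

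The subsets of the gradients of the functions in $\mathcal{H}$ generate finitely many closed convex cones. Fix $\mu > 0$ so small that each of these cones either contains $c$ or has distance more than $\mu$ from it. The function $c^\top x + \mu \| x - w' \|$ is coercive on $\mathcal{W}$, so it has a minimizer $w^\star \in \mathcal{W}$. Comparison with $w'$ shows that
\begin{equation*}
    \mu \, \| w^\star - w' \| \;\leq\; c^\top w' - c^\top w^\star \;\leq\; 2R + \frac{\sigma}{1-\gamma}.
\end{equation*}
Let $p^\star_i$ be a vertex that maximizes $g_i(w^\star, \cdot)$ over $\mathcal{P}_i$. The polyhedron $\{ x : g_i(x, p^\star_i) \geq 0 \;\; \forall i \}$ contains $w^\star$ and lies in $\mathcal{W}$, so $w^\star$ is a minimizer over this polyhedron as well. At a minimizer of a finite convex function subject to affine constraints of this form, some subgradient is a non-negative combination of the gradients of the active constraints \citep[\S 28]{R70}. Here every subgradient is within distance $\mu$ of $c$. By the choice of $\mu$, the vector $c$ itself lies in the cone generated by $\{ d_i(p^\star_i) : g_i(w^\star, p^\star_i) = 0 \}$. Thus $(w^\star, p^\star) \in \mathcal{X}$, and
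\begin{equation*}
    \dist \big( (w,p), \mathcal{X} \big) \;\leq\; \frac{\sigma \, \|\wone\|}{1-\gamma} + \frac{1}{\mu} \Big( 2R + \frac{\sigma}{1-\gamma} \Big) + D.
\end{equation*}
The constants $L$, $D$, $R$ and $\mu$ depend only on the problem data. This proves~\eqref{eq:goal}.
\qed

\bigskip

\noindent \textbf{Proof of Corollary~\ref{cor:nominal}.}
The last master problem is an LP relaxation of~\eqref{opt:main}, and its stationary point $w^\epsilon$ is optimal for it. Since $\hat{w}$ is feasible, \eqref{eq:shift} gives $c^\top w^\epsilon \leq F^\star \leq c^\top \hat{w} = c^\top w^\epsilon + \epsilon/(1-\gamma)$. This chain, which already appears in the proof of \citet{LWY24}, implies all four inequalities.
\qed

\bigskip

\noindent \textbf{Proof of Proposition~\ref{prop:tight}.}
For statement~\emph{(i)}, repeat the proof of Theorem~\ref{thm:main} with $\delta = (L\sigma)^{1/(K-1)}$. The only point to check is that $\rho \geq \sigma$ in step~\emph{(ii)}, that is, that we can take $j \leq K-1$ in the proof of Lemma~\ref{lem:round}. By the definition of $\sigma > 0$, some $h \in \mathcal{H}$ has $h(w) = -\sigma$. By~\eqref{eq:value}, some multiplier is positive, so by~\eqref{eq:kkt:b} some $h' \in \mathcal{H}$ has $h'(w) = 0$. Both functions belong to $\mathcal{G}_{K-1}$, and both are non-constant by~\eqref{eq:shift}. Their zero sets are distinct hyperplanes, since only one of them contains $w$. The $K$ subspaces $\mathcal{Z}_0 \subseteq \cdots \subseteq \mathcal{Z}_{K-1}$ therefore have dimensions in $\{0, \ldots, K-2\}$, and two consecutive ones coincide.

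For the other two statements, consider Example~\ref{ex:chain} and write $w = (w_0, \ldots, w_m)$ and $\beta = \gamma/(2m+1)$. We have $c = \wone = (1, 0, \ldots, 0)$, and the slacks are
\begin{equation*}
    g_{(0,a)}(w, z^u) = (1-\gamma) w_0 + \beta \sum_{j \in [m]} u_j w_j, \qquad
    g_{(\pm j, a)}(w, z^0) = (1-\gamma) w_0 \pm w_j + 1.
\end{equation*}
The pair $(0,0)$ enforces $w_0 \geq 0$. Any master problem containing this pair is thus bounded below, and each of its feasible points with $w_0 = 0$ is stationary, with $\Lambda_{(0,0)} = 1/(1-\gamma)$ as the only non-zero multiplier. Conversely, the identities~\eqref{eq:value} hold at every point of $\mathcal{X}$, and all rewards are non-positive. Every point of $\mathcal{X}$ therefore satisfies
\begin{equation}\label{eq:chain}
    w_0 = 0, \qquad w_{j+1} \geq t_j w_j \quad \forall j \in [m-1], \qquad w_m \leq 0.
\end{equation}

For statement~\emph{(ii)}, fix $\alpha \in (0,1]$, and take $\epsilon = \beta \alpha^m$ and $\mathcal{C} = \mathcal{I} \setminus \{ (0,m) \}$. The point with $w_0 = 0$, $w_j = \alpha^j$ and $t_j = \alpha$ is stationary for this master problem. Its largest violation is $\epsilon$, so Algorithm~\ref{alg} may return it. By~\eqref{eq:chain}, every point of $\mathcal{X}$ has $w_1 \leq 0$ or $t_j = 0$ for some $j$. Since $\hat{w}_1 = \alpha$ and $\| z^u - z^{u'} \| = \| u - u' \| / (\sqrt{2} \, (2m+1))$, we obtain
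\begin{equation*}
    \dist \big( (\hat{w}, \hat{p}), \mathcal{X} \big) \;\geq\; \frac{\alpha}{\sqrt{2} \, (2m+1)} \;=\; \frac{(\epsilon/\beta)^{1/m}}{\sqrt{2} \, (2m+1)}.
\end{equation*}
For $m = K-1 \geq 2$ and $\tau > 1/m$, this contradicts~\eqref{eq:original} as $\alpha \to 0$.

For statement~\emph{(iii)}, let $m = 1$ and $\mathcal{C} = \{ (0,0) \}$. For every $\epsilon \geq 0$, the weights $w = (0, \epsilon)$ are stationary for this master problem. Their largest violation is $\max \{ \beta\epsilon, \, \epsilon - 1 \} \leq \epsilon$, so Algorithm~\ref{alg} may return them. Then $\hat{w} = (\epsilon/(1-\gamma), \, \epsilon)$, and~\eqref{eq:chain} gives
\begin{equation*}
    \dist \big( (\hat{w}, \hat{p}), \mathcal{X} \big) - \frac{\epsilon}{1-\gamma} \, \| \wone \|
    \;\geq\; \epsilon \left( \sqrt{\frac{1}{(1-\gamma)^2} + 1} \; - \; \frac{1}{1-\gamma} \right).
\end{equation*}
The right-hand side is a positive multiple of $\epsilon$, so it exceeds $\kappa \, \epsilon^\tau$ for large $\epsilon$ whenever $\tau < 1$.
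\qed

\end{document}
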